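# Sharp bounds on the cost reduction from linear packet dropout compensation over Markovian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control packet is lost, an actuator can reuse its last input scaled by a factor $\phi$. This paper determines how much such compensation can reduce the optimal long-run average linear quadratic cost under state feedback over a stationary finite-state Markov channel with acknowledgments. A common factor $\phi\in[0,1)$ divides the zero-input cost by at most $((1+\phi)/(1-\phi))^2$, whatever the plant. The constant is sharp on every channel whose next transmission outcome is never certain. On those channels, unequal factors on different inputs admit no finite bound. The sharp bound is a case of an exact comparison formula for stable scalar compensators of any order. We also prove that a finite optimal cost is a positive-real function of $((1+\phi)/(1-\phi))^2$. On any range $[0,\bar\phi]$ with $\bar\phi<1$, we obtain the best preset factors and a global tuning procedure whose number of cost evaluations is logarithmic in the inverse tolerance. Both come with matching lower bounds on the same channels.

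## 1 Introduction

Feedback over a wireless link must specify what the actuators do when a command fails to arrive. The usual choices are to apply zero or to hold the previous input, and neither is always better [9]. Generalized dropout compensation interpolates between them by rescaling the previous input [6, 11].

Zacchia Lun, Smarra, and D'Innocenzo [12] recently studied linear quadratic regulation (LQR) with this compensation over a finite-state Markov channel (FSMC). They design the controller for a given diagonal compensation matrix and examine the effect of a scalar factor numerically. They leave the choice of the best factor open, and they mention compensators built from several past inputs as a more expensive alternative.

### 1.1 Study motivation and technical challenges

We ask how much can be gained by changing the compensator in [12], and how much work it takes to find the best scalar factor.

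The first difficulty is that the controller must be redesigned for each compensator. The cost therefore depends on the compensator through coupled Riccati equations of arbitrary size. We avoid these equations by transforming the closed-loop responses of one compensator into those of another.

The second difficulty is sharpness on a prescribed channel. Acknowledgments let the controller correct the errors caused by losses, so an extremal plant must defeat every such correction. We show that uncertain deliveries force a fixed fraction of the control energy into every frequency band, and we build plants that penalize one band.

### 1.2 Related works

Schenato [9] compared zero-input and hold-input strategies on examples. Moayedi, Foo, and Soh [6] considered generalized holding, and Yu and Fu [11] addressed the optimal compensator gain. These works assume independent losses. Elia and Eisenbeis [3] established limits on the loss probability tolerated by linear schemes, which concern stability rather than cost. To our knowledge, no sharp plant-independent cost comparison between these compensators was available, even for independent losses.

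For independent losses, Ling and Lemmon [4] analyzed dropouts through power spectra, and Silva and Pulgar [10] used an equivalent additive-noise channel. Our representation allows channel memory. It is a stochastic counterpart of Zadeh's two-frequency description of time-varying systems [13].

Three other ingredients have classical origins. The frequency-band estimate is in the spirit of the Szegő–Kolmogorov prediction theorem. The preservation of positive realness by Schur complements comes from network theory. Hiding a function from finitely many samples by a Blaschke product is standard in optimal recovery.

### 1.3 Contribution statement

The upper bounds below hold on every stationary FSMC. The sharpness and impossibility statements also require uncertain deliveries (Assumption 2).

1. We express the optimal cost of every stable scalar compensator through one two-frequency kernel, and realize positive combinations of its values as limits of costs (Section 3).
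2. We find the exact worst-case cost ratio between diagonal first-order compensators when the reference compensator is stable. We also show that each additional stored input can give an unbounded improvement (Section 4).
3. We solve the scalar tuning problem of [12] on any range $[0,\bar\phi]\subset[0,1)$ to any relative tolerance, with optimal presets and an order-optimal number of cost evaluations (Section 5).

## 2 Model and problem formulation

Consider the system

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad
u_k=\delta_ku_k^c+(1-\delta_k)\sum_{j=1}^{r}\Phi_ju_{k-j},\tag{1}
$$

with $x_0=0$ and $u_k=0$ for $k<0$. The noise is white and Gaussian, with mean zero and covariance $\Sigma_w\succeq0$.

The channel state $\theta_k$ is a finite Markov chain with transition probabilities $p_{ij}$. Given this chain, the delivery indicators $\delta_k\in\{0,1\}$ are independent, and the delivery probability in state $i$ is $\hat\delta_i$. The command $u_k^c$ may be any measurable function of

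$$
\mathcal I_k=\{(x_t)_{0\le t\le k},\ (\theta_t,\delta_t)_{0\le t<k}\}.
$$

**Assumption 1.** The chain is ergodic and stationary, and the channel is independent of the noise.

**Assumption 2.** There is $\gamma>0$ such that $\gamma\le\sum_jp_{ij}\hat\delta_j\le1-\gamma$ for every $i$.

Assumption 1 holds throughout. Assumption 2 is used only where stated.

We identify a compensator with the polynomial $D(z)=I-\sum_j\Phi_jz^j$, where $z$ is the unit delay. It is *scalar* if every $\Phi_j$ is a multiple of the identity, and we then regard $D$ as a real polynomial. The plant may still have many inputs. A scalar compensator is *stable* if $D$ has no zero in $|z|\le1$. The model of [12] has $r=1$ and a diagonal $\Phi_1=\Phi$ with entries in $[0,1]$.

A *plant* is a tuple $(A,B,\Sigma_w,Q,R)$ with $Q\succeq0$ and $R\succ0$. Its optimal cost is

$$
J[D]=\inf_{u^c}\ \limsup_{T\to\infty}\frac1T\,
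\mathbb E\sum_{k<T}\left(x_k^\top Qx_k+u_k^\top Ru_k\right).
$$

We write $J(\Phi)=J[I-\Phi z]$ and $J(\phi)=J(\phi I)$. Loss bursts are not truncated.

*Problem statement:* Fix the channel. Given a family $\mathcal D$ of compensators and a reference compensator $D^*$, find

$$
\Gamma(\mathcal D,D^*)=
\sup_{\text{plants with }0<J[D^*]<\infty}\ 
\frac{\inf_{D\in\mathcal D}J[D]}{J[D^*]}.
$$

This is the largest factor by which $D^*$ can beat the best member of $\mathcal D$, when that member is tuned to the plant.

## 3 Two-frequency model for cost comparison

Section 3.1 reduces the average cost to the energy of a response to one noise impulse. Section 3.2 describes how that energy depends on the compensator.

### 3.1 Responses to a noise impulse

Extend the channel to all integer times, and let $\tau$ be the measure-preserving shift with $(\theta_k,\delta_k)\circ\tau=(\theta_{k+1},\delta_{k+1})$. Let $\mathcal F_k$ be generated by $(\theta_t,\delta_t)_{-1\le t\le k}$.

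For a sequence $Z$ of random matrices, define

$$
\|Z\|^2=\mathbb E\sum_k\|Z_k\|_F^2,\qquad
(SZ)_k=Z_{k-1},\qquad (VZ)_k=Z_{k-1}\circ\tau.
$$

The operator $S$ delays a signal, whereas $V$ restarts the same response one step later. They are commuting unitaries on the complex Hilbert space $\mathcal H$ of two-sided sequences with finite energy.

On sequences that vanish at negative times, power series in $S$ and $V$ act through finite sums at each time. We abbreviate $G(S)Z$ to $GZ$ and put $\hat Z(z)=\sum_kZ_kz^k$.

Let $\mathcal N$ be the space of real sequences that vanish for $k<0$ and have the form $s_k=\delta_kv_k$, with $v_k$ being $\mathcal F_{k-1}$-measurable. Note that $V\mathcal N\subseteq\mathcal N$.

A *$D$-response* is a pair of matrix sequences, vanishing for $k<0$, such that

$$
X_0=\Sigma_w^{1/2},\qquad X_{k+1}=AX_k+BU_k\ \ (k\ge0),\qquad DU\in\mathcal N.\tag{2}
$$

Its *output* is $Z=(Q^{1/2}X,R^{1/2}U)$, and its *energy* is $\|Z\|^2$.

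**Lemma 1.** For every compensator, $J[D]$ is the infimum of the energies of the $D$-responses.

*Proof.* The input equation in (1) is equivalent to $(Du)_k=\delta_kv_k$, where the controller freely chooses $v_k=u_k^c-\sum_j\Phi_ju_{k-j}$.

Take a response. At time $j\ge1$ the controller can compute $\xi_j=(\Sigma_w^{1/2})^{+}w_{j-1}$, where $+$ denotes the pseudoinverse. These vectors are independent and centered, with covariance at most $I$. The input

$$
u_k=\sum_{j=1}^k(V^jU)_k\,\xi_j
$$

is implementable and produces $x_k=\sum_{j=1}^k(V^jX)_k\xi_j$. By independence and stationarity, each expected stage cost is at most $\|Z\|^2$. Hence $J[D]\le\|Z\|^2$.

Conversely, apply finite-horizon dynamic programming to the state $(x_k,u_{k-1},\dots,u_{k-r})$, as for other Markov jump linear systems [1]. The noiseless $t$-step value is a quadratic form with a matrix $\Pi_t(\theta_{-1})$. With noise and zero initial state, the $T$-step value is $\sum_{t<T}c_t$, where

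$$
c_t=\mathbb E\operatorname{tr}\big(\Pi_t(\theta_{-1})\operatorname{diag}(\Sigma_w,0)\big).
$$

Minimizing column by column shows that $c_t$ is the least energy of the first $t$ terms of a response. Thus $c_t$ increases to a limit $c_\infty\le J[D]$.

Suppose $c_\infty<\infty$. Since $R\succ0$, each term $U_k$ of the minimizers stays bounded in the finite-dimensional space of $\mathcal F_k$-measurable matrices. A diagonal subsequence converges to a response with energy at most $c_\infty$. ∎

**Remark 1.** If $r=1$, a delivery overwrites the stored input, so the minimizing command depends only on $x_k$ and $\theta_{k-1}$. For a mean-square stabilizable loop, the matrices $\Pi_t$ converge and the limiting law $u_k^c=K_{\theta_{k-1}}x_k$ attains $c_\infty$. Our cost is then also the optimum over the controller class of [12].

The constructions below use two elementary estimates.

**Lemma 2.** Under Assumption 2, every scalar sequence $s\in\mathcal N$ and every complex power series $G$ satisfy

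$$
\|Gs\|^2\ge\gamma|G(0)|^2\|s\|^2.
$$

*Proof.* Let $q_k=\mathbb P(\delta_k=1\mid\mathcal F_{k-1})\in[\gamma,1-\gamma]$. Given $\mathcal F_{k-1}$, the variance of $(Gs)_k$ is $|G(0)|^2q_k(1-q_k)v_k^2$, and the second moment of $s_k$ is $q_kv_k^2$. Take expectations and sum. ∎

**Lemma 3.** Let $0<|\zeta|<1$, let $u$ be a scalar sequence with $\|u\|<\infty$, and let $y_{k+1}=y_k/\zeta+u_k$ with $y_0=c\in\mathbb C$. Then $\|y\|<\infty$ if and only if $\zeta\hat u(\zeta)=-c$ almost surely. In that case,

$$
|c|\le\|y\|\le\|u\|/(1-|\zeta|).
$$

*Proof.* We have $\zeta^ky_k=c+\sum_{j<k}\zeta^{j+1}u_j$. If $\|y\|<\infty$, the left side tends to zero almost surely. Conversely, the stated condition gives $y_k=-\sum_{j\ge0}\zeta^{j+1}u_{k+j}$, and the triangle inequality gives the bound. ∎

Define

$$
\mathcal N_\zeta(c)=\{s\in\mathcal N:\ \|s\|<\infty,\ \zeta\hat s(\zeta)=-c\text{ a.s.}\}.
$$

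If the input in Lemma 3 comes from a scalar compensator $D$, finite energy of $u$ and $y$ implies

$$
Du\in\mathcal N_\zeta(D(\zeta)c).\tag{3}
$$

For stable $D$, the converse holds as well.

### 3.2 Representation and realization of the optimal cost

For a scalar polynomial $D$, define the kernel

$$
g_D(\alpha,\beta)=\frac{|D(e^{\mathrm i\alpha})|^2}{|D(e^{\mathrm i\beta})|^2}.
$$

Informally, a disturbance enters at frequency $\alpha$, and losses move the control effort spent on it to frequency $\beta$.

**Theorem 1.** Let $\mathcal Z$ be the affine space, possibly empty, of outputs of finite-energy responses under zero-input compensation. There are finite positive measures $\mu_Z$, $Z\in\mathcal Z$, such that every stable scalar compensator satisfies

$$
J[D]=\inf_{Z\in\mathcal Z}\int g_D\,d\mu_Z.\tag{4}
$$

In particular, either all stable scalar compensators have finite cost or none does.

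*Proof.* Put $L_D=D(V)D(S)^{-1}$. Write the dynamics in (2) as

$$
X=S(AX+BU)+X^\circ,
$$

where $X^\circ$ equals $\Sigma_w^{1/2}$ at time zero and vanishes elsewhere. Since $X^\circ$ is deterministic, $V^jX^\circ=S^jX^\circ$ for all $j$, and so $L_DX^\circ=X^\circ$. The operator $L_D$ also commutes with $S$ and with constant matrices. Therefore $L_D$ and its inverse preserve the dynamics.

Next, $D(S)L_DU=D(V)U$. Both $D(V)$ and $D(V)^{-1}$ preserve $\mathcal N$, so this sequence belongs to $\mathcal N$ exactly when $U$ does. Thus $L_D$ maps the zero-input responses bijectively onto the $D$-responses.

Stability makes the coefficients of $1/D$ absolutely summable. Hence $L_D$ is bounded and boundedly invertible on $\mathcal H$, and Lemma 1 gives

$$
J[D]=\inf_{Z\in\mathcal Z}\|L_DZ\|^2.\tag{5}
$$

Let $\mu_Z$ be the joint spectral measure of the commuting unitaries $(V,S)$ at $Z$. The spectral theorem turns (5) into (4). ∎

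The next theorem shows that every pair of frequencies can be made to dominate the cost. For kernels of polynomials with zeros on the circle, set $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 2.** Let Assumption 2 hold, and let $\mu$ be a positive combination of $m$ point masses. There is a sequence of $m$-input plants with $Q\succ0$ whose costs $J_n$ have the following properties.

(a) For every stable scalar $D$, we have $0<J_n[D]<\infty$ and $J_n[D]\to\int g_D\,d\mu$.

(b) Let $D_n$ be scalar compensators of bounded order, stable or not. If $a_nD_n\to D\ne0$ along a subsequence for some real numbers $a_n$, then $\liminf J_n[D_n]\ge\int g_D\,d\mu$ along that subsequence.

*Proof.* See the Appendix.

## 4 Limits of cost reduction

### 4.1 Scalar compensators

**Theorem 3.** Let $D^*$ be a stable scalar compensator, and let $\mathcal D$ be a nonempty compact set of stable scalar compensators of bounded order. Under Assumption 2,

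$$
\Gamma(\mathcal D,D^*)=
\sup_\mu\ \min_{D\in\mathcal D}\frac{\int g_D\,d\mu}{\int g_{D^*}\,d\mu},\tag{6}
$$

where $\mu$ ranges over probability measures on pairs of frequencies. In particular,

$$
\Gamma(\{D\},D^*)=\|D/D^*\|_\infty^2\,\|D^*/D\|_\infty^2,\tag{7}
$$

with norms taken on the unit circle, and single-input plants approach this value. Without Assumption 2, the right sides remain upper bounds.

*Proof.* Let $v$ denote the right side of (6). By Theorem 1, every $Z\in\mathcal Z$ satisfies

$$
\inf_{\mathcal D}J[D]\le\min_{\mathcal D}\int g_D\,d\mu_Z\le v\int g_{D^*}\,d\mu_Z.
$$

Taking the infimum over $Z$ gives $\Gamma\le v$.

The kernels involved are equicontinuous, so finitely supported measures suffice in (6). Apply Theorem 2 to such a measure. Choose $D_n\in\mathcal D$ within $1/n$ of minimizing $J_n$, and pass to a convergent subsequence. Part (b) bounds $J_n[D_n]$ from below, and part (a) gives the limit of $J_n[D^*]$. Hence $\Gamma\ge v$.

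For a single $D$, the supremum in (6) is $\max(g_D/g_{D^*})$. This equals (7) and is attained by a point mass. ∎

The answer is thus the same on all channels that satisfy Assumption 2. The next result concerns the longer memories mentioned in [12].

**Theorem 4.** Let $\mathcal D_r$ contain all scalar compensators of order at most $r$, stable or not. Under Assumption 2, for $0<\psi<1$,

$$
\Gamma(\mathcal D_r,\,1-\psi z^{r+1})=\left(\frac{1+\psi}{1-\psi}\right)^2.
$$

Consequently, one more stored input can beat the best scalar compensator of order $r$ by an arbitrarily large factor.

*Proof.* The upper bound follows from (7), because $1\in\mathcal D_r$.

For the lower bound, let $\mu$ be uniform on the pairs with $e^{\mathrm i(r+1)\alpha}=1$ and $e^{\mathrm i(r+1)\beta}=-1$. On these pairs, the kernel of $1-\psi z^{r+1}$ equals $((1-\psi)/(1+\psi))^2$.

If $D\ne0$ has degree at most $r$, the average of $|D|^2$ over either set of roots is the sum of its squared coefficients. Jensen's inequality then gives $\int g_D\,d\mu\ge1$. The integral is infinite if $D$ vanishes at one of the points $e^{\mathrm i\beta}$.

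Apply Theorem 2 to $\mu$. Choose near-minimizers $D_n\in\mathcal D_r$, scale their coefficient vectors to unit length, and pass to a convergent subsequence. Part (b) gives $\liminf J_n[D_n]\ge1$, and part (a) completes the proof. ∎

### 4.2 Generalized first-order compensation

For $|\phi|<1$, put

$$
\sigma(\phi)=2\ln\frac{1+\phi}{1-\phi},
$$

and let $\sigma(1)=\infty$. Since

$$
|1-\phi e^{\mathrm i\alpha}|^2=(1-\phi)^2\cos^2\tfrac\alpha2+(1+\phi)^2\sin^2\tfrac\alpha2,
$$

the kernel of $1-\phi z$ is

$$
g_{a,b}(\sigma)=\frac{1-a+ae^\sigma}{1-b+be^\sigma},
\qquad a=\sin^2\tfrac\alpha2,\quad b=\sin^2\tfrac\beta2.\tag{8}
$$

**Theorem 5.** Let $\Phi\ne\Phi^*$ be diagonal matrices of the same size, with entries in $[0,1]$ and $[0,1)$, respectively. Under Assumption 2,

$$
\sup\frac{J(\Phi)}{J(\Phi^*)}=
\begin{cases}
e^{|\sigma(\phi)-\sigma(\phi^*)|},&\text{if }\Phi=\phi I\text{ and }\Phi^*=\phi^*I,\\
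\infty,&\text{otherwise.}
\end{cases}
$$

The supremum is over plants with that number of inputs and $0<J(\Phi^*)<\infty$. On every stationary FSMC, for $0\le\phi<1$,

$$
\left(\frac{1-\phi}{1+\phi}\right)^2J(0)\le J(\phi)\le
\left(\frac{1+\phi}{1-\phi}\right)^2J(0).\tag{9}
$$

*Proof.* The logarithm of (8) is $1$-Lipschitz in $\sigma$, with extremal cases $g_{1,0}=e^\sigma$ and $g_{0,1}=e^{-\sigma}$. Theorem 1 gives (9) and the scalar upper bound. Theorem 2 gives sharpness, after adding unused inputs if necessary. For $\phi=1$, use part (b) with $(\alpha,\beta)=(\pi,0)$.

Suppose now that the two matrices are not both scalar. Put $D_i=1-\phi_iz$, $D_i^*=1-\phi_i^*z$, and

$$
G_i=D_i^*/D_i=1+(\phi_i-\phi_i^*)z+\phi_i(\phi_i-\phi_i^*)z^2+\cdots.
$$

If all $G_i$ coincided, the matrices would be equal or both scalar. We may therefore assume $G_1\ne G_2$ and write $G_1/G_2=1+z^hG$, with $h\ge1$ and $G(0)\ne0$.

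Choose $\zeta\in(\sqrt{1-\gamma},1)$. The plant consists of the mode $y_{k+1}=y_k/\zeta+u_{1,k}+w_k$, with unit noise variance, and noiseless registers for the last two inputs. Its stage cost is

$$
d_{k-1}^2+\eta(|x_k|^2+|u_k|^2),\qquad d=D_1^*u_1-D_2^*u_2,\qquad \eta>0.
$$

Under $\Phi^*$, let $s$ be a single pulse of size $-D_1^*(\zeta)\zeta^{-N-1}$ at the first delivery time $N$. It belongs to $\mathcal N_\zeta(D_1^*(\zeta))$ because $1-\gamma<\zeta^2$. Set $u_i=s/D_i^*$ for $i=1,2$, and set the other inputs to zero. Then $d=0$, and Lemmas 1 and 3 give $0<J(\Phi^*)=O(\eta)$.

Under $\Phi$, take any finite-energy response and put $s_i=D_iu_i\in\mathcal N$. By (3) and Lemma 3, $\|s_1\|\ge(1-\zeta)^2$. Consider

$$
f=(D_2/D_2^*)d=(1+z^hG)s_1-s_2.
$$

When $\delta_k=0$, we have $f_k=(Gs_1)_{k-h}$, and the latter variable is $\mathcal F_{k-1}$-measurable. Assumption 2 and Lemma 2 yield

$$
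\frac{4\|d\|^2}{(1-\phi_2^*)^2}\ge\|f\|^2
\ge\gamma\|Gs_1\|^2\ge\gamma^2|G(0)|^2(1-\zeta)^4.
$$

Thus $J(\Phi)$ stays bounded away from zero as $\eta\to0$. ∎

**Remark 2.** For $\Phi=\phi I$, neither this plant nor the last bound depends on $\phi$. Any nonscalar $\Phi^*$ in Theorem 5, however small, can therefore beat all common factors in $[0,1]$ simultaneously by an arbitrarily large ratio.

## 5 Optimal tuning of the compensation factor

Fix $0<\bar\phi<1$, and put $\ell=\sigma(\bar\phi)$. In this section, plants satisfy $0<J(0)<\infty$, and $j(\sigma)$ denotes the cost at $\phi=\tanh(\sigma/4)$. By (4) and (8), $\ln j$ is $1$-Lipschitz.

### 5.1 Preset factors

Suppose an actuator offers $n$ factors, fixed before the plant is known.

**Theorem 6.** Let $\rho_n>1$ solve

$$
2\ln\rho_n+2(n-1)\operatorname{arcosh}\rho_n=\ell.\tag{10}
$$

The presets $\sigma_i=\ln\rho_n+2(i-1)\operatorname{arcosh}\rho_n$, $1\le i\le n$, satisfy

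$$
\min_i j(\sigma_i)\le\rho_n\min_{[0,\ell]}j
$$

for every plant. Under Assumption 2, no $n$ factors in $[0,1]$ guarantee a smaller constant, even for two-input plants.

*Proof.* Put $\tilde a=ae^\sigma/(1-a+ae^\sigma)$, and define $\tilde b$ likewise. Differentiating (8) gives

$$
g''/g=(\tilde a-\tilde b)(1-2\tilde b)\le1.
$$

On any interval, $g$ dominates the solution of $f''=f$ with the same endpoint values, because $g-f$ cannot have a negative interior minimum. Integrating this inequality and applying (4), we obtain, for $\sigma_-<\sigma<\sigma_+$,

$$
j(\sigma)\ge
\frac{\sinh(\sigma_+-\sigma)\,j(\sigma_-)+\sinh(\sigma-\sigma_-)\,j(\sigma_+)}
{\sinh(\sigma_+-\sigma_-)}.
$$

The two coefficients sum to at least $1/\cosh((\sigma_+-\sigma_-)/2)$. This proves the guarantee between consecutive presets. The Lipschitz bound proves it on the two end intervals, each of length $\ln\rho_n$.

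Conversely, suppose some presets guarantee a constant $\rho$. For each real $\sigma_0$, the function $\cosh(\sigma-\sigma_0)$ is a positive combination of $g_{1,0}$ and $g_{0,1}$. By Theorem 2, it is a limit of two-input cost curves whose values at $\phi=1$ tend to infinity. We may therefore discard a preset at $\phi=1$, and the others satisfy

$$
\min_i\cosh(\sigma_i-\sigma_0)\le\rho\cosh(\sigma-\sigma_0)
\qquad(\sigma\in[0,\ell],\ \sigma_0\in\mathbb R).
$$

Taking $\sigma_0=\sigma$ shows that the intervals of radius $h=\operatorname{arcosh}\rho$ around the presets cover $[0,\ell]$. Taking $\sigma=0$ and $\sigma_0\to-\infty$ gives $\min_i\sigma_i\le\ln\rho$. Symmetrically, $\max_i\sigma_i\ge\ell-\ln\rho$.

With one preset, this gives $\ell\le2\ln\rho$. With more, each extreme interval covers at most $\ln\rho+h$ of $[0,\ell]$, and each other interval covers at most $2h$. In both cases, $\ell\le2\ln\rho+2(n-1)h$, so $\rho\ge\rho_n$. ∎

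### 5.2 Positive realness of the cost

Evaluating the presets requires on the order of $\ell/\sqrt\varepsilon$ controller designs to reach a small relative tolerance $\varepsilon$. The following property permits a much faster method.

**Theorem 7.** The function $j$ extends holomorphically to $|\operatorname{Im}\sigma|<\pi/2$, with nonnegative real part. Equivalently, the optimal cost is a positive-real function of $t=((1+\phi)/(1-\phi))^2$.

*Proof.* For $\sigma$ in this strip, the numerator and denominator of (8) lie on the segment from $1$ to $e^\sigma$. Their ratio has argument at most $|\operatorname{Im}\sigma|$ in absolute value. Its modulus is bounded away from zero and infinity, uniformly in $a,b$ and locally uniformly in $\sigma$.

The joint functional calculus of $(V,S)$ therefore turns (8) into a holomorphic family of bounded operators $K_\sigma$ with

$$
\operatorname{Re}\langle K_\sigma Z,Z\rangle\ge c_\sigma\|Z\|^2,\qquad c_\sigma>0.
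$$

Here inner products are linear in the first argument.

Fix $Z^\circ\in\mathcal Z$. Let $\mathcal M$ be the closed complex span of $\mathcal Z-Z^\circ$, and let $P$ be the orthogonal projection onto it. The last inequality makes $PK_\sigma|_{\mathcal M}$ invertible. Hence

$$
Z_\sigma=Z^\circ-(PK_\sigma|_{\mathcal M})^{-1}PK_\sigma Z^\circ
$$

is holomorphic and satisfies $PK_\sigma Z_\sigma=0$. It follows that

$$
\langle K_\sigma Z_\sigma,Z^\circ\rangle=\langle K_\sigma Z_\sigma,Z_\sigma\rangle.
$$

The left side is holomorphic, and the right side has nonnegative real part.

For real $\sigma$ and $D=1-\phi z$, we have $\langle K_\sigma Z,Z\rangle=\|L_DZ\|^2$. The common value above is then the minimum of this form on $Z^\circ+\mathcal M$. Since $L_D$ is bounded and preserves real sequences, closure and complexification do not change the infimum in (5). The minimum is therefore $j(\sigma)$. ∎

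### 5.3 Number of cost evaluations

A *tuning procedure* is deterministic and fixes a relative accuracy $\eta>0$ in advance. It queries factors in $[0,1)$, possibly adaptively, and receives their optimal costs with relative error at most $\eta$. It has no other access to the plant. It must return a factor in $[0,\bar\phi]$ whose cost is at most $1+\varepsilon$ times the minimum on that range.

**Theorem 8.** Let $0<\varepsilon<1/6$. There is a tuning procedure using $O(\lceil\ell\rceil\ln(1/\varepsilon))$ evaluations, with an absolute implied constant. Under Assumption 2, every procedure that works for all plants needs at least

$$
\frac{\ell}{\pi^2}\ln\frac1{6\varepsilon}-1
$$

evaluations in the worst case.

*Proof. Upper bound.* Divide $[0,\ell]$ into $\lceil\ell\rceil$ intervals of length at most one, and consider one with center $\sigma_0$.

Carathéodory's inequality states that a holomorphic function with nonnegative real part on a disk of radius $\varrho$ has Taylor coefficients $|c_i|\le2\varrho^{-i}\operatorname{Re}c_0$ for $i\ge1$ [2]. Apply it to $j$ with $\varrho=\pi/2$. The Taylor polynomial of degree $m-1$ then has error at most $3\pi^{-m}j(\sigma_0)$ on the interval.

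Interpolate the reported values at $m$ Chebyshev nodes, using $\eta=\pi^{-m}$. The Lebesgue constant is at most $1+(2/\pi)\ln m\le m$ [7]. On this interval, $j$ differs from $j(\sigma_0)$ by a factor of at most $\sqrt e$. The interpolation error at $\sigma$ is therefore at most

$$
\big(3(m+1)+m\sqrt e\big)\pi^{-m}j(\sigma_0)\le13m\pi^{-m}j(\sigma).
$$

Choose $m=O(\ln(1/\varepsilon))$ so that $13m\pi^{-m}\le\varepsilon/3$. Return a point where the smallest of the interpolants' minima is attained. Its cost ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

*Lower bound.* Answer $6$ to every query. These answers are exact for a suitable plant with $A=B=0$, so the procedure stops. Let $\sigma_1,\dots,\sigma_N$ list its queries and its output.

Since $\int_{\mathbb R}\ln|\tanh(\sigma/4)|\,d\sigma=-\pi^2$, averaging gives a point $\sigma_*\in[0,\ell]$ with

$$
\prod_i\left|\tanh\frac{\sigma_*-\sigma_i}{4}\right|\ge e^{-\pi^2N/\ell}.
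$$

Define

$$
f(\sigma)=\pm\operatorname{sech}\frac{\sigma-\sigma_*}{4}\prod_i\tanh\frac{\sigma-\sigma_i}{4},
$$

with the sign chosen so that $f(\sigma_*)<0$. This function is holomorphic near the strip $|\operatorname{Im}\sigma|\le\pi$. On that strip it satisfies $|f(\sigma)|\le2e^{-|\operatorname{Re}\sigma-\sigma_*|/4}$.

For real $\sigma$, integrate $f(\xi)/(1-e^{\sigma-\xi})$ around the strip. The only pole is $\xi=\sigma$, and the residue theorem gives

$$
f(\sigma)=\int_{\mathbb R}\frac{h(y)\,dy}{1+e^{\sigma-y}},\qquad
h(y)=-\frac{\operatorname{Im}f(y+\mathrm i\pi)}{\pi},\qquad
\int|h|\le\frac{16}{\pi}<6.
$$

Splitting $h$ into its positive and negative parts, we obtain

$$
6+f(\sigma)=\Big(6-\int h^-\Big)
+\int\frac{h^+(y)+h^-(y)e^{\sigma-y}}{1+e^{\sigma-y}}\,dy.
$$

This is a positive mixture of the kernels (8), with $a=b$, $a=0$, or $a=1$.

Approximate the mixture by finite sums and apply Theorem 2(a). We obtain plants whose costs at $\sigma_1,\dots,\sigma_N,\sigma_*$ are arbitrarily close to the values of $6+f$. Since $f(\sigma_i)=0$, all the answers are valid for sufficiently close plants. Correctness of the procedure forces

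$$
1+\varepsilon\ge\frac6{6-e^{-\pi^2N/\ell}}\ge1+\frac16e^{-\pi^2N/\ell}.
$$

The number of queries is $N-1$, which gives the bound. ∎

## 6 Case study

### 6.1 A second-order example

The plants of Theorem 2 grow in order. If the channel may also be chosen, two states suffice to approach both bounds in (9).

Take independent losses of probability $p$, and real numbers $|\lambda|>1>|\lambda_2|$. Let

$$
A=\operatorname{diag}(\lambda,\lambda_2),\quad B=(1,1)^\top,\quad
\Sigma_w=\operatorname{diag}(1,0),\quad Q=\operatorname{diag}(\eta,1),\quad R=\eta.
$$

**Proposition 1.** For $0\le\phi<1$, as $p\uparrow\lambda^{-2}$ and $\eta\downarrow0$,

$$
\frac{J(\phi)}{J(0)}\longrightarrow
\left(1-\frac\phi\lambda\right)^2\frac{1+\lambda_2\phi}{(1-\lambda_2\phi)(1-\phi^2)}.
$$

*Proof.* By (3), the finite-energy responses correspond to $s\in\mathcal N_{1/\lambda}(c)$, where $c=1-\phi/\lambda$. A pulse at the first delivery shows that this set is nonempty. By scaling, the infimum of $\|s\|^2$ on it is proportional to $c^2$.

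Let $y_{k+1}=\lambda y_k+s_k$ with $y_0=c$, and put $f_k=y_{k+1}-y_k/\lambda$. Summing the identity

$$
\lambda^2f_k^2-s_k^2=(\lambda^2-1)(y_{k+1}^2-y_k^2)
$$

gives $\|s\|^2=\lambda^2\|f\|^2+(\lambda^2-1)c^2$.

Write $f=n+m$, where $n_k=(\delta_k-1+p)v_k$ and $m_k$ is $\mathcal F_{k-1}$-measurable. These two sequences are orthogonal, and $\|n\|^2=p\|s\|^2$. Hence

$$
\lambda^2\|m\|^2+(\lambda^2-1)c^2=(1-p\lambda^2)\|s\|^2.
$$

Moreover,

$$
\hat s(z)=\frac{1-\lambda z}{1-z/\lambda}\big(\hat f(z)+c/\lambda\big)-\lambda c.
$$

The fraction has constant modulus on the circle. Thus $s$ is an all-pass transform of the uncorrelated sequence $n$, up to an error of norm $O(\sqrt{1-p\lambda^2})\|s\|$. For any fixed stable rational $G$, it follows that $\|Gs\|^2=(\|G\|_2^2+o(1))\|s\|^2$, uniformly in $s$.

The second plant state is $Gs$ with $G=z/((1-\lambda_2z)(1-\phi z))$, and

$$
\|G\|_2^2=\frac{1+\lambda_2\phi}{(1-\lambda_2\phi)(1-\lambda_2^2)(1-\phi^2)}.
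$$

The remaining cost is $O(\eta)\|s\|^2$ by Lemma 3. Minimize over $s$ and divide by the value at $\phi=0$. ∎

The limit tends to the lower constant in (9) as $(\lambda,\lambda_2)\to(1,-1)$, and to the upper constant as $(\lambda,\lambda_2)\to(-1,1)$. For $\phi=1/2$, no plant can gain more than a factor of $9$, and this example gives:

| $(\lambda,\lambda_2)$ | $(2,-0.9)$ | $(1.1,-0.95)$ | $(1.01,-0.99)$ |
|---|---|---|---|
| Limit of $J(0)/J(1/2)$ | 3.52 | 7.08 | 8.71 |

### 6.2 The wireless channel of [12]

The four-state channel in [12] satisfies Assumption 2 with $\gamma=0.07$, so every sharpness statement applies to it. Consider the range $[0,0.921]$ highlighted there, for which $\ell\approx6.382$.

By (10), the best two presets guarantee a factor of about $3.52$. Exactly $8$ presets are needed to be within $10\%$ of the optimum for every plant, and exactly $24$ to be within $1\%$.

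**Remark 3.** We do not use the pendulum costs of [12], which truncate long loss bursts. The matrices printed there have $\det(2I-A)<0$, hence a real eigenvalue $\lambda>2$, while $p_{11}(1-\hat\delta_1)>1/4$. A noise sample followed by $k$ losses then contributes an exponentially growing amount to the state's second moment. For those printed values, the untruncated cost is infinite.

## 7 Conclusions

For stable scalar compensators, the largest possible LQR improvement is determined by a two-frequency kernel and is the same on every FSMC with uncertain deliveries. A common factor below one has a bounded benefit and can be tuned globally with few controller designs. Unequal factors or one more stored input can give unbounded benefits. The results concern fixed linear compensators with reliable acknowledgments, and they do not provide an algorithm for the best diagonal matrix.

## Appendix: Proof of Theorem 2

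By Lemma 1, the costs of a scalar compensator add under direct sums of plants. They also scale with $(Q,R)$. It therefore suffices to realize a unit mass at $(\alpha,\beta)$ with single-input plants.

*Step 1: An unstable mode near frequency $\alpha$.* Choose $\zeta_n\to e^{\mathrm i\alpha}$, with arguments $\alpha_n\notin\pi\mathbb Z$, such that

$$
1-\gamma^2\sin^2\alpha_n<|\zeta_n|^4<1.
$$

Consider $y_{k+1}=y_k/\zeta_n+s_k$ under the feedback $s_k=-\delta_k\operatorname{Re}(y_k/\zeta_n)$. We always have $|y_{k+1}|\le|y_k|/|\zeta_n|$.

A delivery makes $y_{k+1}$ purely imaginary, so two consecutive deliveries give $|y_{k+2}|\le|\cos\alpha_n||y_k|/|\zeta_n|^2$. Their conditional probability is at least $\gamma^2$. Hence

$$
\mathbb E|y_{k+2}|^2\le
\frac{1-\gamma^2\sin^2\alpha_n}{|\zeta_n|^4}\,\mathbb E|y_k|^2.
$$

The factor is less than one. By Lemma 3, $\mathcal N_{\zeta_n}(c)$ is nonempty for every $c\in\mathbb C$.

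*Step 2: No controller can avoid a frequency band.* For a finite-energy scalar sequence $s$, define

$$
\nu_s(d\omega)=\mathbb E|\hat s(e^{\mathrm i\omega})|^2\,\frac{d\omega}{2\pi}.
$$

By Parseval's identity [5], this measure has total mass $\|s\|^2$.

Let $I$ be a nonempty open arc. The rest of the circle is a compact set with connected complement in $\mathbb C$. By Runge's theorem [8], polynomials approximate $1/z$ uniformly on that set. There is thus a polynomial $G=1-zP(z)$ with $|G|^2\le\gamma/2$ on the circle outside $I$.

For finite-energy $s\in\mathcal N$, Lemma 2 gives

$$
\gamma\|s\|^2\le\|Gs\|^2\le\tfrac\gamma2\|s\|^2+\|G\|_\infty^2\,\nu_s(I).
$$

Therefore $\nu_s(I)\ge c_I\|s\|^2$, with $c_I>0$ independent of $s$.

*Step 3: A filter that selects frequency $\beta$.* Put

$$
H(z)=4z^2-\left(\frac{1+z^2}{2}-z\cos\beta\right)^2.
$$

Then $H(0)=-1/4$, and $|H(e^{\mathrm i\omega})|=4-(\cos\omega-\cos\beta)^2$ is maximal exactly at $\omega=\pm\beta$.

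Let $O$ be an open neighborhood of $\{e^{\pm\mathrm i\beta}\}$ in the circle. There are an open arc $I$ and numbers $h_1>h_2>0$ with $|H|\ge h_1$ on $I$ and $|H|\le h_2$ outside $O$. By Step 2, every finite-energy $s\in\mathcal N$ satisfies

$$
\nu_{H^ns}(O^c)\le\epsilon_n(O)\|H^ns\|^2,\qquad
\epsilon_n(O)=c_I^{-1}(h_2/h_1)^{2n}\to0.\tag{A.1}
$$

*Step 4: The plant.* Define

$$
q_n(c)=\inf\{\|H^ns\|^2:\ s\in\mathcal N_{\zeta_n}(c)\}.
$$

This minimizes a nonnegative quadratic form over the fibers of a real-linear surjection, so it is a quadratic form on $\mathbb C\cong\mathbb R^2$. Lemmas 2 and 3 show that it is positive definite. With $\bar q_n=q_n(1)+q_n(\mathrm i)$, invariance of the trace under rotations gives

$$
q_n(c)+q_n(\mathrm ic)=|c|^2\bar q_n.\tag{A.2}
$$

The plant has the mode $y_{k+1}=y_k/\zeta_n+u_k+w_k$ in $\mathbb C\cong\mathbb R^2$, with a real input and noise covariance $I_2$. It also has a noiseless register holding the last $4n+1$ inputs. Its stage cost is

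$$
\bar q_n^{-1}\left((H^nu)_{k-1}^2+\eta_n(|x_k|^2+u_k^2)\right),
$$

with $\eta_n>0$ chosen below. Thus $Q\succ0$ and $R>0$.

Only two columns of a response need to be nonzero. They start from $y_0=c$ with $c=1$ and $c=\mathrm i$. By (3), a finite-energy column has $s=Du\in\mathcal N_{\zeta_n}(D(\zeta_n)c)$.

For stable $D$, every such $s$ gives a finite-energy column. Lemmas 2 and 3 then yield

$$
\|x\|^2+\|u\|^2\le C_n\|1/D\|_\infty^2\|H^ns\|^2,
$$

with $C_n$ independent of $D$ and $s$. Choose $\eta_n=1/(nC_n)$.

*Step 5: The cost estimates.* For stable $D$, we have $\|H^nu\|^2=\int|D|^{-2}\,d\nu_{H^ns}$. Use (A.1), minimize over both columns, and apply (A.2). This gives

$$
J_n[D]\le|D(\zeta_n)|^2
\left(\sup_O|D|^{-2}+\Big(\epsilon_n(O)+\frac1n\Big)\|1/D\|_\infty^2\right).\tag{A.3}
$$

For any scalar $D$, stable or not, (A.1) gives

$$
(1-\epsilon_n(O))\|H^ns\|^2\le\nu_{H^ns}(O)\le\sup_O|D|^2\,\|H^nu\|^2.
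$$

Together with (A.2), this implies

$$
J_n[D]\ge(1-\epsilon_n(O))\,\frac{|D(\zeta_n)|^2}{\sup_O|D|^2}.\tag{A.4}
$$

Let $n\to\infty$, and then shrink $O$ to $\{e^{\pm\mathrm i\beta}\}$. Since $D$ is real, it has the same modulus at these two points. Thus (A.3) and (A.4) give the convergence in (a). Finiteness follows from (A.3), and positivity follows from $Q\succ0$ and $\Sigma_w\ne0$.

Finally, the right side of (A.4) is unchanged when $D$ is multiplied by a nonzero constant. Apply (A.4) to $D_n$, replace $D_n$ by $a_nD_n$ on the right, and take the same two limits. This proves (b). ∎
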